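# Strategyproof Matching with Rich Diversity Requirements: When Nothing Beats Deferred Acceptance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a program's diversity requirements involve intersecting populations, deferred acceptance need not be strategyproof. One may hope to repair this by meeting the requirements only approximately, with a different algorithm. Let a program name, for each pool of interested candidates, any collection of groups that it would settle for. We assume that these groups obey hard constraints that are closed under subsets, and that nobody is rejected from a pool that itself obeys them. We consider mechanisms that create no blocking pair with the other programs, each of which has one slot. We prove that deterministic strategyproof mechanisms can satisfy the program in every such market if and only if deferred acceptance can, using a substitutable choice function that obeys the law of aggregate demand.

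A version of the argument covers randomized mechanisms. It gives two tight worst-case bounds for strategyproof mechanisms of this kind that never exceed the program's capacity and reject nobody from a pool that fits all of its upper bounds. With capacity $q$ and a quota $t$ (dividing $q$) on each value of $d\ge2$ attributes, quotas must be exceeded by a factor of $\Theta_d((q/t)^{1-1/d})$. With minimum targets, and each candidate in at most $\Delta$ populations, the fraction of each target that can be guaranteed is $1/\Delta$, up to rounding.

## 1 Background

The Israeli "Mechinot," or pre-military academies (PMAs), are gap-year programs that care about the composition of the group that they admit. Since 2018 their slots have been filled by a centralized match designed by Gonczarowski, Kovalio, Nisan, and Romm (2019). Each PMA ranks its candidates and sets maximum quotas and minimum targets on populations defined by gender, religiousness, school, town, and so on. A fixed procedure turns this report into a choice function, and the Deferred Acceptance (DA) algorithm of Gale and Shapley (1962) is then run.

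The designers prove that this mechanism is stable and strategyproof when each PMA's populations are laminar (any two are nested or disjoint) and those with minimum targets are pairwise disjoint. The real populations are far from laminar, and the designers settled for weaker incentive guarantees.

Was this concession necessary? Their counterexample concerns one way of reading the reports and one algorithm. A PMA, however, would typically be content with many different groups, and might tolerate some violation of its quotas. A mechanism could choose among these groups after seeing every candidate's list. It could even admit different groups from the same interested candidates, depending on what happens elsewhere in the market. Impossibility theorems that start from a fixed choice function do not apply to such mechanisms.

We show that this freedom adds nothing in the worst case, under two conditions. The mechanism must respect the rankings of ordinary one-slot PMAs, and it must reject nobody when all interested candidates can be admitted together. If deterministic strategyproof mechanisms can guarantee a PMA an acceptable group in every such market, then so can DA with a suitable choice function (Theorem 1). We then find the best guarantees for intersecting quotas and targets, allowing randomization (Theorems 3 and 4).

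For a concrete consequence, take a PMA with 50 slots and a quota of 25 on each of men, women, religious candidates, and secular candidates. Suppose that a strategyproof mechanism meets the two conditions and never admits more than 50. Then in some market it admits at least 32 candidates from one of the four populations.

## 2 Specifying What a PMA Will Settle For

Fix a PMA $m$, and let $C$ be the finite, nonempty set of candidates that it finds acceptable. Given a matching, the *group* of $m$ is the set of candidates matched to it. The *pool* of $m$ consists of the group together with all candidates in $C$ who prefer $m$ to their match.

A *policy* of $m$ has two parts. The first is a nonempty family $\mathcal F$ of *feasible* subsets of $C$, closed under taking subsets. The second assigns to each $A\subseteq C$ a nonempty collection $\mathcal A(A)$ of feasible subsets of $A$. These are the groups that $m$ would settle for when its pool is $A$. We require only that

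$$\mathcal A(A)=\{A\}\quad\text{for every }A\in\mathcal F. \tag{1}$$

Condition (1) is weaker than the usual non-wastefulness. If the pool exceeds even one hard constraint, the policy may allow any feasible group, including the empty one.

The choice functions of the Mechinot match are policies. So are "respect the quotas and otherwise do as you like" and "respect the capacity and meet half of each target whenever the pool allows all targets to be met." Another example is the choice of a best feasible group under any weak order in which feasible groups are strictly preferred to their proper subsets.

The standard route to strategyproofness under diversity constraints is to design a choice function that DA can handle; see Kojima, Tamura, and Yokoo (2018) and Sönmez and Yenmez (2022). When the choice function is *given*, substitutability and the law of aggregate demand are known to be necessary in the maximal-domain sense (Hatfield and Milgrom, 2005; Hatfield and Kojima, 2008). Hatfield, Kominers, and Westkamp (2021) give the corresponding conditions for markets with contracts. These are the closest predecessors of Theorem 1. We borrow from them the use of one-slot programs through which one rejection causes another application. In our setting no choice function is given, and one must be extracted from the mechanism.

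Kojima and Manea (2010) and Ehlers and Klaus (2014) do derive priorities from a mechanism, using monotonicity or consistency axioms that we do not assume. Doğan, Imamura, and Yenmez (2025) evaluate a school's requirements on its pool, as we do, and lift characterizations of a choice rule to characterizations of DA. Kamada and Kojima (2018) identify the regional constraints under which their notion of stability is compatible with strategyproofness. Ehlers and Westkamp (2018) study strategyproof tie-breaking, and Bando, Imamura, and Kawase (2025) study correspondences for which every consistent tie-breaking is path independent. Echenique, Mekonnen, and Yenmez (2026) determine, under an upper-bound condition, when a greedy rule for a distributional preference is path independent.

For intersecting populations, Aygün and Turhan (2026) show that exactly satisfying non-hierarchical reservations conflicts with substitutability and stability. Nguyen and Vohra (2019) obtain stability by relaxing proportionality constraints, and Kawase and Iwasaki (2019) relax stability itself. Our bounds measure how much relaxation strategyproofness requires.

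## 3 Strategyproof Mechanisms and a Theoretical Barrier

An *environment* adds to $m$ and $C$ finitely many other candidates, who cannot list $m$, and finitely many *ordinary* PMAs. An ordinary PMA has one slot and strictly ranks a subset of the candidates. Each candidate submits an ordered list of PMAs.

A matching is *admissible* if candidates are matched only to PMAs that they list, each ordinary PMA is empty or holds one candidate that it ranks, and no ordinary PMA is in a blocking pair. An *admissible mechanism* maps each profile of lists to a lottery over admissible matchings. It may be tailored to the environment and need not be efficiently computable. It *obeys* a policy if the group always belongs to $\mathcal A(A)$, where $A$ is the pool.

A mechanism is *strategyproof* if, for every $j$ and whatever the others submit, a candidate maximizes her probability of receiving one of her top $j$ choices by submitting her true list. For deterministic mechanisms this is the usual definition.

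We write $A+b$ and $A-b$ for adding and removing a candidate. A choice function assigns to each $A\subseteq C$ a set $\mathrm{Ch}(A)\subseteq A$. It is *well behaved* if for all $A\subseteq A'$,

- $\mathrm{Ch}(A')\cap A\subseteq \mathrm{Ch}(A)$ (substitutability), and
- $|\mathrm{Ch}(A)|\le|\mathrm{Ch}(A')|$ (the law of aggregate demand).

We use the following known facts. If all choice functions are well behaved, then candidate-proposing DA is stable and strategyproof (Hatfield and Milgrom, 2005; Aygün and Sönmez, 2013). Its outcome then does not depend on the order of the applications (Hirata and Kasuya, 2014).

**Theorem 1.** *For every policy, the following are equivalent.*

*a. In every environment, some deterministic, admissible, strategyproof mechanism obeys the policy.*

*b. There is a well-behaved choice function with $\mathrm{Ch}(A)\in\mathcal A(A)$ for every $A\subseteq C$.*

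*When (b) holds, DA with this choice function is a mechanism as in (a).*

In particular, breaking a PMA's ties after seeing the candidates' lists is no more powerful, in the worst case, than breaking them in advance. It also follows that policies never interfere with one another. If several PMAs have policies that each satisfy (a), then one run of DA obeys all of them and is strategyproof.

Theorem 1 follows from a more general statement, which allows randomization and does not mention policies. Fix a mechanism. Call $B\subseteq C$ *safe* if all of $B$ is admitted whenever the pool is exactly $B$. Call $A\subseteq C$ *rigid*, with size $r(A)$, if $A$ contains a safe set of size $r(A)$ and the mechanism never admits more than $r(A)$ candidates when the pool is $A$.

**Theorem 2.** *For every $C$ there is an environment $E(C)$ with $O(|C|)$ PMAs and candidates, and for each $A\subseteq C$ a profile $P(A)$ at which every admissible matching has pool $A$, with the following property. Take any admissible strategyproof mechanism for $E(C)$, possibly randomized, and let $\pi_a(A)$ be the probability that $a$ is admitted to $m$ at $P(A)$.*

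*a. If $A$ is rigid, then exactly $r(A)$ candidates are admitted at $P(A)$.*

*b. If $A$ and $A+b$ are rigid and $r(A+b)\le r(A)+1$, then $\pi_a(A+b)\le\pi_a(A)$ for every $a\in A$.*

All proofs are in Appendix A. The difficulty in Theorem 2 is that strategyproofness controls only the deviator's own match. Whenever one list is changed in order to set up a manipulation, the mechanism may change whom it admits, and the violation that we meant to exploit may disappear.

We therefore arrange that each candidate who changes her list is one whose own match reveals the fact to be preserved. Rejected candidates fall into a long queue of ordinary PMAs, so the position of an observer in this queue reveals how many were rejected. A first argument with such an observer shows that the group has size exactly $r(A)$ at all of the profiles that we need.

Now suppose that $a$ is rejected from $A$ but admitted from $A+b$. Candidate $a$ can change her fallback choice without affecting her own admission, so we let her leave the queue. Since the size of the group is known, the queue is now longer by one exactly when $a$ is *admitted*. Both fates of $a$ can thus be made to displace someone, and we direct both at the candidate $z$ whose choice brings $b$ into the pool. The result is two PMAs, neither of which $z$ can obtain by listing it first, although admissibility gives her one of them if she lists both.

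## 4 Dealing with Intersecting Populations

### 4.1 Maximum Quotas

Suppose that each candidate has one value for each of $d\ge2$ attributes, such as school and town. The candidates who share a value form a population. Each population has maximum quota $t$, and $m$ has $q=st$ slots, for positive integers $s$ and $t$. A set is *balanced* if it has at most $q$ members and at most $t$ in each population.

Say that a mechanism has *overshoot* $\alpha$ if it

1. never admits more than $q$ candidates,
2. admits the entire pool whenever the pool is balanced, and
3. never admits more than $\alpha t$ candidates from one population.

These conditions do not ask that $m$'s ranking be respected at all.

Without strategyproofness, the algorithm used in the 2018 Mechinot match is admissible and has overshoot $1$. After running DA, it repeatedly gives a PMA its best candidate among those who prefer it and can be added without a rejection. Candidates only move up in this stage, so no filled ordinary PMA is in a blocking pair. When the stage ends, no empty one is either, and nobody in a balanced pool is left out.

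**Theorem 3.** *Let $d\ge2$ and $s,t\ge1$.*

*a. There is a set $C$ such that every admissible strategyproof mechanism for $E(C)$ with overshoot $\alpha$ has*
$$\alpha\ \ge\ s^{1-1/d}/d .$$
*For $d=s=2$, there is also a set $C$, with two values per attribute, that forces $\alpha\ge5/4$. Both bounds hold for randomized mechanisms, even if condition 3 is required only in expectation at each profile.*

*b. For every $C$ and every strict ranking of $C$, there is a well-behaved choice function with which DA has overshoot*
$$(d+1)\lceil s^{1/d}\rceil^{\,d-1}$$
*in every environment. Moreover, for every balanced subset $B$ of the pool and every $j\le|B|$, the group has a $j$th-best member, and she is ranked at least as high as the $j$th-best member of $B$.*

For two attributes, the best possible overshoot thus lies between $\sqrt s/2$ and $3\lceil\sqrt s\,\rceil$. The lower bound does not shrink as $t$ grows, so it is not an effect of rounding.

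The choice function in part (b) is algebraic. Each attribute value receives a generic vector. Each candidate receives the tensor product of the vectors of her values and a vector of her own. The PMA goes down its ranking and, while slots remain, admits each candidate whose vector is linearly independent of those already admitted. Balanced sets turn out to be independent, while each population lies in a subspace of small dimension. Generic tensor products of matroids go back at least to Lovász (1977), and the properties of greedy choice in a matroid that we use are due to Gale (1968) and Fleiner (2003).

### 4.2 Minimum Targets

Now suppose that $m$ has $q$ slots, no other quotas, and a minimum target $t_G$ for each population $G$. Each candidate belongs to at most $\Delta$ populations and counts toward all of them, as in the Mechinot match. Say that a mechanism *guarantees* $\beta$ if it

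1. never admits more than $q$ candidates,
2. admits the entire pool whenever the pool has at most $q$ members, and
3. admits at least $\lfloor\beta t_G\rfloor$ members of every population $G$ whenever the pool contains a set of at most $q$ candidates that meets all targets.

**Theorem 4.** *Let $\Delta\ge2$. For all such populations and targets, DA with a suitable well-behaved choice function guarantees $1/\Delta$. For every $\beta>1/\Delta$ there are $C$, $q$, populations, and targets for which no admissible strategyproof mechanism for $E(C)$, even a randomized one, guarantees $\beta$.*

The positive part applies the rule of Sönmez and Yenmez (2022), which counts each candidate toward only one population, to scaled-down targets. The new part is the converse. In the worst case, no admissible strategyproof mechanism does better by exploiting candidates who meet several targets at once.

## 5 Further Possibilities with Unforced Rejections

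One might expect Theorem 1 to hold for arbitrary collections $\mathcal A(A)$. It does not.

**Theorem 5.** *If condition (1) is dropped from the definition of a policy, then there is a policy on three candidates that satisfies part (a) of Theorem 1 but not part (b).*

The mechanism runs DA once with $m$ accepting everyone, and uses the outcome to decide whether to bar one candidate and run DA again. It resembles the dynamic-quota mechanisms of Fragiadakis and Troyan (2017).

Our impossibility results are worst-case over the surrounding market, and they use exact stability at the ordinary PMAs. Theorems 3 and 4 also treat the capacity $q$ as a hard limit. We do not know whether their lower bounds survive when a few extra slots are allowed, or whether the equivalence in Theorem 1 extends to randomized mechanisms.

## A Proofs

"Surely" means with probability one. Holding the other lists fixed, strategyproofness has two consequences for each candidate.

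- **(S1)** If two lists agree on their first $j$ entries, then each of these entries is received with the same probability under both. To see this, apply the definition with each list as the true one, for every prefix of length at most $j$.
- **(S2)** No list yields a given PMA with higher probability than a list that ranks it first.

### Proof of Theorem 2

**The environment.** Let $n=|C|$ and $N=6n+2$. The ordinary PMAs are $g_c,u_c,h_c$ for each $c\in C$, and a *queue* $p_1,\dots,p_N$. The additional candidates are $w_c$ and $z_c$ for each $c\in C$, two observers $x$ and $y$, and one *filler* for each of the $3n$ ordinary PMAs outside the queue. There are $N$ candidates in all. The rankings are as follows, with a fixed arbitrary order within each class.

| PMA | Ranking |
|---|---|
| $g_c$ | $x\succ w_c\succ c\succ$ its filler |
| $u_c$ | $y\succ z_c\succ c\succ$ its filler |
| $h_c$ | members of $C\succ z_c\succ$ its filler |
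| every $p_j$ | members of $C\succ y\succ$ all $z_c$ and fillers $\succ x\succ$ all $w_c$ |

Let $Q_j$ be the list $p_1,\dots,p_j$, and let $Q=Q_N$. The profile $P(A)$ is:

| Candidate | List |
|---|---|
| $c\in C$ | $g_c,\ u_c,\ m,\ Q$ |
| $w_c$ | $g_c,\ Q$ |
| $z_c$ for $c\in A$ | $u_c,\ Q$ |
| $z_c$ for $c\notin A$ | $h_c,\ Q$ |
| a filler | her own PMA, then $Q$ |
| $x$ and $y$ | $Q$ |

In an admissible matching, each $w_c$ holds $g_c$. The PMA $u_c$ is held by $z_c$ if $c\in A$, and by $c$ otherwise. Hence the pool is $A$.

Call a profile *regular* if it is obtained from some $P(A)$ by any of the following changes:

- a member of $C$ inserts some $h_b$ immediately after $m$;
- some $z_b$ lists $u_b,h_b,Q$;
- $y$ lists $Q_j,u_b$ for some $j$ and $b$.

Three facts hold in every admissible matching at every profile used below. First, all candidates are matched, since each lists either all $N$ queue slots or a PMA that ranks her first. Second, all of the PMAs $g_c,u_c,h_c$ are filled, since their fillers list them first. Third, the occupied queue slots form an initial segment of the queue, with the occupants in the order of the queue's ranking. This is because every occupant prefers each earlier slot to her own.

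**The size of the group.** We write $S$ for the group and prove the following claim, which implies part (a).

*Claim. Let $B$ be safe. At any regular profile in which $z_c$ lists $u_c$ first for every $c\in B$, surely $|S|\ge|B|$.*

For $B\subseteq D\subseteq C$, let $R_D$ be the given profile with the list of $w_c$ replaced by $Q$ for every $c\notin D$. Thus $R_C$ is the given profile. We show by induction on $D$ that surely $|S|\ge|B|$ at $R_D$.

At $R_B$, each $c\notin B$ holds $g_c$, and no $c\in B$ can hold $g_c$ or $u_c$. The pool is therefore $B$, and so $S=B$.

For the inductive step, let $K$ be the number of candidates ahead of $x$ in the queue. There are $5n+1$ candidates other than $x$ and the $w$'s. At $R_D$, exactly $|S|$ of them are at $m$, exactly $3n-|D|$ are at ordinary PMAs outside the queue, and the rest are in the queue ahead of $x$. Hence
$$K=2n+1+|D|-|S|\qquad\text{at }R_D. \tag{2}$$
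Put $\kappa=2n+1+|D|-|B|$ and fix $c\notin D$. By (2), the induction hypothesis says that surely $K\le\kappa$ at $R_D$, and we must show that surely $K\le\kappa+1$ at $R_{D+c}$. Let $k$ be the number of candidates $w_e$, with $e\notin D$, whom the queue ranks above $w_c$. Starting from $R_D$, we make three changes.

First, $x$ changes her list to $Q_{\kappa+2},g_c$. Before the change she surely received a slot in $Q_{\kappa+1}$, so by (S1) she still does. She is followed in the queue by those $k$ candidates and then by $w_c$. So $w_c$ surely receives a slot in $Q_{\kappa+k+2}$.

Second, $w_c$ changes her list to $g_c,Q$. By strategyproofness, with this as her true list, she surely receives $g_c$ or a slot in $Q_{\kappa+k+2}$. If she does not receive $g_c$, then $x$ holds it, so all slots of $Q_{\kappa+2}$ are held by candidates ranked above $x$. These $\kappa+2$ candidates and the $k$ others are then all ahead of $w_c$, which puts her outside $Q_{\kappa+k+2}$. Hence $w_c$ surely receives $g_c$. Since $x$ does not block with $g_c$, she surely receives a slot in $Q_{\kappa+2}$.

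Third, $x$ changes her list back to $Q$. The profile is now $R_{D+c}$. By (S1), $x$ still surely receives a slot in $Q_{\kappa+2}$, so $K\le\kappa+1$. This proves the claim.

**Admission probabilities.** For part (b), let $b\notin A$ and $a\in A$, and put
$$\pi=\pi_a(A),\qquad \pi'=\pi_a(A+b),\qquad \rho=|A|-r(A),\qquad \rho'=|A|+1-r(A+b).$$
By assumption $\rho\le\rho'$. If $\rho=0$, then $\pi=1$ by part (a), and we are done. So let $\rho\ge1$.

From now on $a$ lists $g_a,u_a,m,h_b,Q$. By (S1), making this change at $P(A)$ or at $P(A+b)$ leaves her admission probability at $\pi$ or $\pi'$, respectively. Write $z=z_b$. We vary only the lists of $z$ and $y$, and $y$ uses either $Q$ or her *short list* $Q_{\rho'},u_b$. All of the resulting profiles are regular.

At these profiles the pool is $A+b$ if $y$ or $z$ holds $u_b$, and it is $A$ otherwise. If $a$ is not admitted to $m$, she holds $h_b$. The other pool members who are not admitted stand at the front of the queue. Let $T$ be their number, so that $y$ holds $p_{T+1}$ whenever she is in the queue. By the claim and rigidity,
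$$T=\begin{cases}\rho-\mathbf 1[a\notin S]&\text{if the pool is }A,\\ \rho'-\mathbf 1[a\notin S]&\text{if }z\text{ lists }u_b\text{ first.}\end{cases} \tag{3}$$

*Suppose that $z$ lists $h_b,Q$.* If $y$ lists $Q$, the pool is $A$, and by (3) she receives $p_\rho$ with probability $1-\pi$. Since $\rho\le\rho'$, (S1) gives the same probability under her short list. Whenever she receives $p_\rho$, the pool is $A$ and $T=\rho-1$, so $a$ is not admitted and holds $h_b$. Thus, when $y$ uses her short list, $z$ receives $h_b$ with probability at most $\pi$.

*Suppose that $z$ lists $u_b,Q$.* If $y$ lists $Q$, then by (3) she receives a slot in $Q_{\rho'}$ with probability $1-\pi'$. By (S1) the same holds under her short list, and in the remaining event she takes $u_b$. Thus, when $y$ uses her short list, $z$ receives $u_b$ with probability at most $1-\pi'$.

*Suppose that $z$ lists $u_b,h_b,Q$ and $y$ uses her short list.* If $z$ does not receive $u_b$, then $y$ holds it. All slots of $Q_{\rho'}$ are then held by members of $C$, so $T\ge\rho'$. By (3), $a$ is admitted to $m$, and therefore $z$ receives $h_b$. Hence $z$ surely receives $u_b$ or $h_b$.

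By (S2) and the first two cases, $1\le(1-\pi')+\pi$. That is, $\pi'\le\pi$. ∎

### Proof of Theorem 1

Assume (a), and take a deterministic mechanism as in (a) for $E(C)$. By (1), every feasible set is safe. Since all groups are feasible, every $A$ is rigid, and $r(A)$ is the largest size of a feasible subset of $A$. Since $\mathcal F$ is closed under subsets, $r(A)\le r(A+b)\le r(A)+1$.

Let $\mathrm{Ch}(A)$ be the group at $P(A)$, so that $\mathrm{Ch}(A)\in\mathcal A(A)$. Theorem 2(a) gives $|\mathrm{Ch}(A)|=r(A)$, and hence the law of aggregate demand. Theorem 2(b), applied to one added candidate at a time, gives substitutability.

Conversely, assume (b). DA is then strategyproof and admissible. Its pool $A$ is the set of candidates who ever applied to $m$. By substitutability, no candidate rejected during the run is in $\mathrm{Ch}(A)$, so $\mathrm{Ch}(A)$ is contained in the final group $S$. By the law of aggregate demand, $|\mathrm{Ch}(A)|\ge|\mathrm{Ch}(S)|=|S|$. Hence $S=\mathrm{Ch}(A)\in\mathcal A(A)$. The same argument applies to each PMA in any market in which all choice functions are well behaved. ∎

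### Proof of Theorem 3

**Part (a).** By conditions 1 and 2, every set that contains a balanced set of size $q$ is rigid with size $q$. Theorem 2 therefore gives, for any such set $A$ and any $A'\supseteq A$,
$$\sum_{a\in A}\pi_a(A)=q\qquad\text{and}\qquad\pi_a(A')\le\pi_a(A)\ \text{ for all }a\in A. \tag{4}$$

Let $k=\lceil s^{1/d}\rceil-1$, and give each attribute the values $1,\dots,s+k$. Let $C$ contain $t$ candidates for each combination of values, and call these $t$ candidates a *cell*. Let $F=\{s+1,\dots,s+k\}$, and let $\sigma_1,\dots,\sigma_d$ be independent uniformly random permutations of the values. For $i=1,\dots,s$, define:

- $D_i$, the cell with values $(\sigma_1(i),\dots,\sigma_d(i))$;
- $X_i$, the union of the $(k+1)^{d-1}$ cells whose first value is $\sigma_1(i)$ and whose $j$th value lies in $\sigma_j(F\cup\{i\})$ for every $j\ge2$;
- $B_i=X_i\cup D_1\cup\dots\cup D_s$.

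Let $A=X_1\cup\dots\cup X_s$. The set $D_1\cup\dots\cup D_s$ is balanced and has size $q$, so (4) applies to each inclusion $B_i\subseteq A$.

Each member of $A$ outside the cells $D_i$ has a value in $\sigma_j(F)$ for some attribute $j\ge2$. These members are thus covered by $(d-1)k$ populations. By (4) and condition 3,
$$st=\sum_{a\in A}\pi_a(A)\ \le\ (d-1)k\,\alpha t+\sum_{i=1}^s\sum_{a\in D_i}\pi_a(B_i). \tag{5}$$

Fix $i$, and condition on $\sigma_1$ and on $\sigma_j(i')$ for all $j\ge2$ and all $i'\in\{1,\dots,s\}\setminus\{i\}$. This determines $X_i$ and $B_i$, and leaves $D_i$ uniformly distributed among the cells of $X_i$. Since $X_i$ lies within one population, $\sum_{a\in X_i}\pi_a(B_i)\le\alpha t$. The $i$th inner sum in (5) therefore has expectation at most $\alpha t/(k+1)^{d-1}$. Taking expectations in (5) and dividing by $t$,
$$s\le\alpha\left((d-1)k+\frac{s}{(k+1)^{d-1}}\right)\le\alpha\, d\, s^{1/d},$$
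where we used $k<s^{1/d}\le k+1$.

For $d=s=2$, let $C$ consist of four cells of $t$ candidates, with two values per attribute. At $P(C)$, some cell $X$ has at least $t/2$ members admitted in expectation. Remove the cell that differs from $X$ in both attributes. The remaining set $A$ contains a balanced set of size $2t$, namely its two cells other than $X$. By (4), at least $t/2$ members of $X$ are admitted in expectation at $P(A)$. The two populations containing $X$ cover $A$ and intersect in $X$, so their expected counts sum to at least $2t+t/2$. One of these counts is at least $5t/4$.

**Part (b).** Let $\ell=\lceil s^{1/d}\rceil$ and $\tau=(d+1)t$. Choose a vector $\xi_c\in\mathbb R^\tau$ for each candidate $c$, and a vector $\eta_{j,v}\in\mathbb R^\ell$ for each value $v$ of each attribute $j$. To a candidate $c$ with values $(c_1,\dots,c_d)$, assign
$$V_c=\xi_c\otimes\eta_{1,c_1}\otimes\dots\otimes\eta_{d,c_d}.$$
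The vectors of one population share a factor, so they span a space of dimension at most $\tau\ell^{d-1}$.

We show that a generic choice makes every balanced set $B$ linearly independent. Color the members of $B$ one at a time with $\tau$ colors, so that each color class has at most $s$ members and no two of them share a population. A color is always available. Indeed, shared populations exclude at most $d(t-1)$ colors, and fewer than $t$ classes are full because fewer than $st$ candidates have been colored.

Within one class, no $\eta_{j,v}$ is used twice. Since $s\le\ell^d$, the $\eta$'s can be set to standard basis vectors so that the products $\eta_{1,c_1}\otimes\dots\otimes\eta_{d,c_d}$ of this class are distinct basis tensors. Independence amounts to the nonvanishing of a minor, which is a polynomial in the entries. Hence generic $\eta$'s make these products independent within every class simultaneously. Setting each $\xi_c$ to the basis vector of the color of $c$ then makes $\{V_c:c\in B\}$ independent. So some $|B|\times|B|$ minor of these vectors is a nonzero polynomial in the entries of the $\xi$'s and $\eta$'s. There are finitely many balanced sets, so one choice works for all of them. Fix such a choice.

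Consider the matroid whose independent sets are the linearly independent sets of at most $q$ candidates. Let $\mathrm{Ch}(A)$ be the basis of $A$ chosen greedily in the order of the ranking. A candidate is rejected from $A$ exactly when she is spanned, in this matroid, by the higher-ranked members of $A$. This persists as $A$ grows, which gives substitutability. The size of $\mathrm{Ch}(A)$ is the rank of $A$, which gives the law of aggregate demand.

As in the proof of Theorem 1, DA admits $\mathrm{Ch}(A)$ when the pool is $A$. This set has at most $q$ members, equals $A$ if $A$ is balanced, and has at most $\tau\ell^{d-1}=(d+1)\ell^{d-1}t$ members in each population. Finally, let $B\subseteq A$ be balanced. The members of $A$ ranked at least as high as the $j$th-best member of $B$ form a set of matroid rank at least $j$, so the greedy rule admits at least $j$ of them. ∎

### Proof of Theorem 4

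For the positive part, fix a ranking and reserve $\lfloor t_G/\Delta\rfloor$ slots for each population $G$. Consider the matroid of sets of at most $q$ candidates who can be assigned to distinct reserved slots of their own populations. This is a truncated transversal matroid. Given $A$, first admit its greedy basis, and then fill the remaining slots in the order of the ranking.

This rule admits $\min(q,|A|)$ candidates. It rejects $c$ exactly when $c$ is passed over in the first step and is outranked by at least $q-\mathrm{rank}(A)$ other passed-over candidates. As $A$ grows, the passed-over set and the rank can only grow. So the rule is well behaved.

Suppose that $B\subseteq A$ has at most $q$ members and meets all targets. For every collection $\mathcal G$ of populations, at least $\sum_{G\in\mathcal G}t_G/\Delta$ members of $B$ belong to some population in $\mathcal G$. By Hall's theorem, all reserved slots can be filled from $B$. Every basis of $A$ therefore fills all of them, which guarantees $1/\Delta$.

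For the negative part, choose positive integers $\ell$ and then $t$ so large that
$$\frac{(\ell+1)t}{\Delta\ell+1}<\lfloor\beta t\rfloor .$$
Take $\Delta\ell+1$ populations, each with target $t$, and let $q=(\ell+1)t$. For each population, $C$ contains $t$ candidates who belong to it alone. Let $A$ be the set of all these candidates. For each set of $\Delta$ populations, $C$ also contains $t$ candidates who belong to exactly those populations.

By conditions 1 and 2, every set of at least $q$ candidates is rigid with size $q$. At $P(A)$, some population $G$ therefore has at most $q/(\Delta\ell+1)$ members admitted in expectation. Partition the other populations into $\ell$ sets of size $\Delta$, and let $A'$ consist of $A$ and the $t$ candidates for each of these sets. The $\ell t$ added candidates and the $t$ members of $G$ in $A$ form a set of size $q$ that meets all targets. But none of the added candidates belongs to $G$. By Theorem 2(b), the expected number of members of $G$ admitted at $P(A')$ is at most $q/(\Delta\ell+1)<\lfloor\beta t\rfloor$, contradicting condition 3. ∎

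### Proof of Theorem 5

Let $C=\{a_1,a_2,b\}$, $A_1=\{a_1\}$, and $A_2=\{a_2,b\}$. All sets are feasible. From the pool $A_i$, the only acceptable group is $A_i-a_i$. From any other pool, a group is acceptable if it omits at most one candidate. A substitutable choice function obeying the first requirement rejects both $a_1$ and $a_2$ from $C$, so (b) fails.

The mechanism first runs DA with $m$ accepting everyone. If the resulting pool is some $A_i$, it runs DA again with $m$ accepting everyone except $a_i$, and outputs the result. Otherwise it outputs the first result.

Adding a candidate to the market, or barring $a_i$ from $m$, can be handled by continuing a finished run of DA. In particular, the pool of the second run contains $A_i$. So the mechanism is admissible and obeys the policy.

Define the *tally* of a run to be the vector that records whether each ordinary PMA is filled, whether each participating candidate is unmatched, and how many candidates applied to $m$. Its coordinates sum to the number of participants, plus one if a barred candidate applied to $m$. No coordinate decreases when a run is continued.

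Fix a candidate $z$ and the lists of all others. Let $U$ be the pool of the first run without $z$. Adding $z$ raises exactly one coordinate of the tally, by one, so it adds at most one candidate to $U$. Since $A_1$ and $A_2$ differ in three candidates, at most one of them can be the first pool as the list of $z$ varies. There are three cases.

*Neither can occur.* Then $z$ faces DA with $m$ accepting everyone, and cannot gain by misreporting.

*$U$ is $A_i$ with one member removed.* Then the first pool contains $A_i$ only if it equals $A_i$. For every list of $z$, the outcome is therefore that of DA with the choice function that rejects $a_i$ from supersets of $A_i$ and makes no other rejection. This choice function is well behaved, so $z$ cannot gain.

*$U=A_i$.* Let $\theta$ be the tally without $z$ and without the bar. Barring $a_i$ changes it to $\theta+e$, for a unit vector $e$ that does not depend on the list of $z$. Call a list of $z$ *sensitive* if, under that list, the bar changes her match.

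Take a sensitive list, and let $\theta+e'$ be the tally of its first run. The bar can only make $z$ worse off, so she is matched in this run. Truncate her list just after this match. The first run is unchanged, but with the bar $z$ is now unmatched. The tally with both $z$ and the bar exceeds $\theta$ by two units in total, one of which records that $z$ is unmatched. It is coordinatewise at least both $\theta+e$ and $\theta+e'$, and neither $e$ nor $e'$ is the coordinate of $z$. Hence $e'=e$.

If $e$ is the coordinate of $m$, then every sensitive list enlarges the first pool and avoids the bar. So, whatever she submits, $z$ receives her match under DA without the bar. Otherwise every sensitive list leaves the first pool equal to $A_i$, and $z$ always receives her match under DA with the bar. In both situations she faces a strategyproof mechanism. ∎
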